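\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\begin{document}
\title{\bf Non-negativity of the semi-L\'evy driven continuous-time GARCH process\\ under a given noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask for which parameters the volatility of a COGARCH($p,q$) model with a stable autoregressive matrix is non-negative, when its semi-L\'evy compound Poisson noise is given. The known sufficient condition, a non-negative kernel, is necessary if the jumps are unbounded or if the kernel is non-negative at the origin. In the remaining case there is a second family of valid models, which we characterize by a deterministic reflection equation. Apart from a bound on the jumps, the criterion depends on the noise only through the seasons in which it can jump. Closing the market for part of each period can turn an invalid model into a valid one. For $q=2$ and real eigenvalues the criterion is explicit. Our main result is that in general it cannot be made effective: non-negativity is undecidable for one fixed, very large order, one fixed rational autoregressive matrix, and one fixed noise with jumps $\pm1$, an open season and a closed season. The input is the vector of ARCH coefficients, written exactly in terms of real algebraic numbers and rational powers of $e^{\pi}$.\\

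\textit{AMS 2020 Subject Classification}: 60G51, 62M10, 91B70, 45D05, 03D35.\\

\textit{Keywords}: continuous-time GARCH process; semi-L\'evy process; non-negative volatility; reflection equation; undecidability.
\end{abstract}

\section{Introduction}
A GARCH equation defines a model only if its conditional variance stays non-negative. In discrete time, parameter constraints for this were studied by Nelson and Cao \cite{nc}. Kl\"uppelberg et al. \cite{klm} constructed the continuous-time GARCH(1,1) process, and Brockwell et al. \cite{bcl} extended it to order $(p,q)$. Mohammadi et al. \cite{mrm} then allowed the jump rate and the jump distribution of the noise $S$ to change periodically, and called the result the SLD-COGARCH process. In these models the log price satisfies $dG_t=\sqrt{V_t}\,dS_t$. When the state starts from zero, the volatility solves
\begin{align}\label{intro}
V_t=\alpha_0+\sum_{0<s<t}k(t-s)\,V_s\,(\Delta S_s)^2,
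\end{align}
where $\alpha_0>0$ and the kernel $k$ is an exponential polynomial determined by the parameters.

If $k\geq0$, then $V\geq0$. If $k$ takes a negative value, then \emph{some} noise makes $V$ negative with positive probability; see \cite[Theorem 5.1]{bcl} and \cite[Theorem 3.5]{mrm}. Conditions on the parameters for $k\geq0$ were given by Tsai and Chan \cite{tc}. The converse statement, however, is proved by choosing a noise with very large jumps. The noise is part of the model, and it may have bounded jumps and seasons without any trading. So the question remains which parameters are valid for the noise that one actually has.

The closest result we know is due to Alfonsi \cite{a}. He characterized the non-negative kernels $h$ for which a sum $\sum_{t_i\leq t}x_ih(t-t_i)$, with weights of either sign, is non-negative at all times once it is so at the times $t_i$. His Proposition 2.8 and Theorem 2.11 imply that the solution of (\ref{intro}) is non-negative if $-k$ is completely monotone and $|k(0)|(\Delta S)^2\leq1$. This condition is only sufficient, and it involves neither seasons nor kernels that change sign. Guyon et al. \cite{gjj} give necessary conditions and sufficient conditions for positivity in a related path-dependent volatility model. On the algorithmic side, Bell et al. \cite{bdjb} showed that deciding $k\geq0$ is NP-hard.

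In this paper, we answer the question for every semi-L\'evy compound Poisson noise and every stable autoregressive matrix. If $k(0)\geq0$, then $k\geq0$ is necessary, however small the jumps are. If $k(0)<0$, the model is valid exactly when the jumps obey a bound and the solutions of a reflection equation stay below one. The answer can depend on the opening hours of the market. We then show that, with one closed season per period, the reflection equation can carry out an arbitrary computation. As a result, for a certain fixed noise and autoregressive matrix, no algorithm decides from exactly given ARCH coefficients whether the volatility is non-negative. For the same matrix, the classical condition $k\geq0$ is decidable.

The rest of the paper is arranged in four sections. Section 2 describes the model and introduces the reflection equation. Section 3 contains the criterion and the undecidability theorem. Section 4 works out two examples of order two. The proofs are collected in Section 5.

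\section{Admissible SLD-COGARCH models}
We describe the noise and its calendar in subsection 2.1, and the volatility in subsection 2.2. A prime denotes transposition and a dot denotes a derivative. We write $|\cdot|$ for the $L^1$-norm of a vector. Maxima $x\vee y$ and positive parts $x^+=x\vee0$ of vectors are taken coordinatewise.

\subsection{The noise and its calendar}
\begin{definition}\textnormal{\textbf{(Semi-L\'evy compound Poisson process \cite{mrm})}}\\
Let $0=s_0<s_1<\cdots<s_d=\tau$, and call $\mathfrak{D}_j=(s_{j-1},s_j]+\tau\mathbb{Z}$ the $j$-th season. Let $\Upsilon_1<\Upsilon_2<\cdots$ be a Poisson process on $(0,\infty)$ with rate $\lambda_j\geq0$ on $\mathfrak{D}_j$. Given these times, let the $Z_n$ be independent, where $Z_n$ has the square integrable law $F_j$ if $\Upsilon_n\in\mathfrak{D}_j$. The noise is $S_t=\mu t+\sum_{\Upsilon_n\leq t}Z_n$, with $\mu\in\mathbb{R}$.
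\end{definition}
We call season $j$ \emph{open} if $\lambda_j>0$ and $F_j$ is not concentrated at $0$, and \emph{closed} otherwise. At least one season is assumed to be open. The \emph{calendar} $D\subset\mathbb{R}$ is the closure of the union of the open seasons, and
\begin{align*}
w^*=\sup\{z^2:\ z\in\operatorname{supp}F_j,\ \text{season $j$ is open}\}\in(0,\infty].
\end{align*}
An ordinary compound Poisson noise has $D=\mathbb{R}$.

\subsection{The volatility and the reflection equation}
Let $B$ be the $(q\times q)$ companion matrix with last row $(-\beta_q,\ldots,-\beta_1)$. We assume throughout that $B$ is \emph{stable}, that is, the largest real part $\eta$ of its eigenvalues is negative. Let $\be=(0,\ldots,0,1)'$, $\alpha_0>0$ and $\ba=(\alpha_1,\ldots,\alpha_q)'\neq0$, and let $p$ be the index of the last non-zero entry of $\ba$. As in \cite{bcl,mrm}, the volatility and the state are defined by
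\begin{align*}
V_t=\alpha_0+\ba'\bY_{t-},\qquad d\bY_t=B\bY_{t-}\,dt+\be\,V_t\,d[S,S]_t,
\end{align*}
with $\bY_0$ independent of $S$. For $\bY_0=0$ this is (\ref{intro}) with
\begin{align*}
k(t)=\ba'e^{Bt}\be,\qquad k(0)=\alpha_q.
\end{align*}

\begin{definition}\textnormal{\textbf{(Admissible model)}}\\
The model $(B,\ba,S)$ is admissible if, for $\bY_0=0$, almost surely $V_t\geq0$ for all $t\geq0$.
\end{definition}
By scaling, this does not depend on $\alpha_0$. We recall the stationarity result of \cite[Theorem 3.2 and Corollary 3.3]{mrm}. Suppose that the eigenvalues of $B$ are distinct, that $P^{-1}BP$ is diagonal, and that for some $r\in[1,\infty]$
\begin{align}\label{stat}
\int_{\mathbb{R}}\log\big(1+\|P^{-1}\be\ba'P\|_r\,z^2\big)F_j(dz)<\frac{-\eta\tau}{\sum_i\lambda_i(s_i-s_{i-1})},\qquad j=1,\ldots,d.
\end{align}
Then $\bY_{t+n\tau}$ converges in law as $n\to\infty$, and the limits are the marginal laws of a strictly periodically stationary state process. The next lemma shows that nothing is lost by taking $\bY_0=0$.

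\begin{lemma}\label{init}
The model is admissible if and only if some initial value $\bY_0$, independent of $S$, gives an almost surely non-negative volatility. Under (\ref{stat}), it is admissible if and only if its periodically stationary volatility is almost surely non-negative.
\end{lemma}
The proof is P1 in the Appendix.

Suppose now that $\alpha_q<0$ and put $h=k/k(0)$. For $s\in D$, let $E_s=\{y\geq0:s-y\in D\}$ be the calendar seen backwards from $s$.

\begin{lemma}\label{refl}
For $\delta>0$ and a closed set $E\subset[0,\infty)$ containing $0$, the equation
\begin{align}\label{L}
L(x)=\max_{y\in E,\ y\leq x}\Big[h(\delta+y)-\int_0^y\dot h(y-r)L(r)\,dr\Big]^+,\qquad x\geq0,
\end{align}
has exactly one locally bounded measurable solution. It is non-decreasing and right-continuous.
\end{lemma}
The proof is P2 in the Appendix.

We denote the solution for $E=E_s$ by $L_{s,\delta}$. Equation (\ref{L}) is a Volterra form of Skorokhod's reflection problem \cite{sk}, in which the barrier is present only while the market is open.

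\section{Non-negativity of the volatility}
In this section, we characterize the admissible models, examine the role of the calendar, and show that admissibility is undecidable.

\begin{theorem}\label{crit}
Let $B$ be stable and let $S$ be a semi-L\'evy compound Poisson process with at least one open season.
\begin{itemize}
\item[(a)] If $\alpha_q\geq0$ or $w^*=\infty$, the model is admissible if and only if $k(t)\geq0$ for all $t\geq0$.
\item[(b)] If $\alpha_q<0$, the model is admissible if and only if $|\alpha_q|w^*\leq1$ and
\begin{align}\label{cond}
L_{s,\delta}(x)\leq1\qquad\text{for all }s\in D,\ \delta>0,\ x\geq0.
\end{align}
\end{itemize}
\end{theorem}
The proof is P3 in the Appendix.

The case $w^*=\infty$ is essentially the converse proved in \cite{bcl,mrm}. In (b), once $|\alpha_q|w^*\leq1$, the rates and the jump laws matter only through $D$. So smaller or rarer jumps cannot repair a model that violates (\ref{cond}). The next theorem shows that closing the market often can.

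\begin{theorem}\label{hours}
Let $B$ be stable, $\alpha_q<0$ and $|\alpha_q|w^*\leq1$.
\begin{itemize}
\item[(a)] If the model is admissible, then $k(t)\geq k(0)$ for all $t\geq0$.
\item[(b)] Suppose that $\dot k(0)>0$ and $k(t)>k(0)$ for all $t>0$. Then there are $\tau_0>\eps_0>0$, depending only on $k$, such that the model is admissible whenever $D=[-\eps,0]+\tau\mathbb{Z}$ with $\tau\geq\tau_0$ and $0<\eps\leq\eps_0$.
\end{itemize}
\end{theorem}
The proof is P4 in the Appendix.

One would like to replace (\ref{cond}) by a test that can be carried out. To discuss this, we need coefficients with a finite description. Let $\mathbb{F}$ be the field generated by the real algebraic numbers and the numbers $e^{r\pi}$, $r\in\mathbb{Q}$. Each element is a rational function of some $e^{\pi/n}$ with real algebraic coefficients. Since $e^{\pi}$ is transcendental by Gelfond's theorem, an algorithm can do exact arithmetic in $\mathbb{F}$ and decide equalities and inequalities there. The following is our main result.

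\begin{theorem}\label{main}
There exist an order $q$, a rational companion matrix $B$ with distinct eigenvalues of real part $-1/4$, and a noise $S$ with period $2\pi$, one closed season, one open season and jumps $\pm1$, with the following properties.
\begin{itemize}
\item[(a)] No algorithm decides, given $\ba\in\mathbb{F}^q$, whether $(B,\ba,S)$ is admissible. More precisely, from a Turing machine one can compute $\ba\in\mathbb{F}^q$, satisfying $\alpha_q=-1$ and (\ref{stat}), such that $(B,\ba,S)$ is admissible if and only if the machine does not halt.
\item[(b)] An algorithm decides, given $\ba\in\mathbb{F}^q$, whether $k(t)\geq0$ for all $t\geq0$.
\end{itemize}
\end{theorem}
The proof is P7 in the Appendix.

By Lemma \ref{init}, part (a) applies equally to the periodically stationary volatility. By Theorem \ref{crit}(a), the same problem becomes decidable if the jumps $\pm1$ are replaced by Gaussian jumps.

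The proof rests on two lemmas. It is well known that piecewise linear iterations can simulate Turing machines by storing the tape in the digits of a number; see Siegelmann and Sontag \cite{ss}. This is not enough here, because (\ref{cond}) sees only the \emph{total} amount of reflection, and every step of a computation adds to that total. We need a simulation whose total is known in advance unless the machine halts. We get it by making the contributions telescope against a square. This is suggested by the classical identity $x(1-x)=\sum_{n\geq1}4^{-n}T^n(x)$ for the iterates of the tent map $T$, which Yarotsky \cite{y} used in approximation theory.

\begin{lemma}\label{mass}
There is an integer $m$ such that, for every $\delta\in(0,1)$, some rational $(m\times m)$-matrix $W$ with $\|W\|_1\leq\delta$ has the following property. From a Turing machine one can compute a non-zero rational vector $\bv_0\geq0$ and a rational number $\Psi\geq|\bv_0|$ such that, for $\bv_{t+1}=(W\bv_t)^+$, the sum $\sum_{t\geq0}|\bv_t|$ equals $\Psi$ if the machine does not halt and exceeds $\Psi$ if it halts.
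\end{lemma}
The proof is P5 in the Appendix.

The volatility has only one scalar kernel. The second lemma therefore packs this vector iteration into a scalar convolution recursion with damped periodic coefficients.

\begin{lemma}\label{scalar}
Let $\theta=1/4$ and $\varrho=e^{-2\pi\theta}$. There are an integer $N\geq2$, a constant $C$ and a sequence $(h_n)_{n\geq0}$ in $\mathbb{F}$ with
\begin{align*}
h_0=1,\qquad h_{n+N}=\varrho^Nh_n,\qquad\sum_{n\geq1}|h_n|\leq\tfrac18,
\end{align*}
for which the following holds. From a Turing machine one can compute $(f_n)_{n\geq1}$ in $\mathbb{F}$, with $f_{n+N}=\varrho^Nf_n$, $f_N=0$ and $|f_n|\leq C\varrho^n$, such that the solution of
\begin{align}\label{x}
x_n=\Big(f_n-\sum_{j=1}^{n-1}h_{n-j}x_j\Big)^+,\qquad n\geq1,
\end{align}
satisfies
\begin{itemize}
\item[(i)] $\sum_{n\geq1}\varrho^{-n}x_n\leq C$;
\item[(ii)] $\sum_{j=1}^nh_{n-j}x_j\geq\varrho^n/C$ for $n=N,2N,\ldots$;
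\item[(iii)] $\sum_{n\geq1}x_n=\theta$ if the machine does not halt, and $\sum_{n\geq1}x_n>\theta$ if it halts.
\end{itemize}
\end{lemma}
The proof is P6 in the Appendix.

It then remains to interpolate these sequences by a kernel, in such a way that the worst jump times are the endpoints of the open seasons.

\begin{remark}
The order $q$ in Theorem \ref{main} is very large and the open season is short. The proof uses both the closed season and the powers of $e^{\pi}$. We do not know whether undecidability persists for $D=\mathbb{R}$, or for rational $\ba$.
\end{remark}

\section{Examples}
The models simulated in \cite{mrm} have Gaussian jumps, so they fall under Theorem \ref{crit}(a). In this section, we illustrate part (b) at order two.

\begin{example}\label{ex1}
Let $q=2$ and $\alpha_2<0$, and let $B$ have real negative eigenvalues. For every calendar, the model is admissible if and only if
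\begin{align*}
|\alpha_2|w^*\leq1\qquad\text{and}\qquad\alpha_1\geq\alpha_2\beta_1.
\end{align*}
\end{example}
The proof is P8 in the Appendix.

For instance, $(\alpha_1,\alpha_2,\beta_1,\beta_2)=(1,-1,3,2)$ gives $k(t)=2e^{-t}-3e^{-2t}$. Here the direct effect of a jump is first to lower the volatility and later to raise it. The model is admissible for every noise with $|Z_n|\leq1$. So is the model with $h(t)=-k(t)=2e^{-t}-e^{-2t}$, although this $h$ does not preserve non-negativity in the sense of Alfonsi \cite[Remark 2.12]{a}.

\begin{example}\label{ex2}
Let $(\alpha_1,\alpha_2,\beta_1,\beta_2)=(0,-1,2,2)$, so that $k(t)=e^{-t}(\sin t-\cos t)$, and let $w^*\leq1$. The model is not admissible for any noise with $D=\mathbb{R}$. It is admissible if $D=[-\eps,0]+\tau\mathbb{Z}$ with $\tau$ large enough and $\eps$ small enough.
\end{example}
The proof is P9 in the Appendix.

Thus a seasonal noise can support parameters which no compound Poisson L\'evy noise supports.

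\section{Appendix}
Except in P1, we take $\alpha_0=1$ and $\bY_0=0$, and we ignore jumps of size zero.

\vspace{3mm}\noindent
\textbf{P1: Proof of Lemma \ref{init}}\\
Suppose that the model is not admissible. By left-continuity, $P(V_t<0)>0$ for some fixed $t$ when $\bY_0=0$. For each path of $S$, $V_t$ is an affine function of the initial state. Hence there are $\delta>0$ and an event $A$ of positive probability, determined by the jumps in $(0,t]$, on which $V_t<0$ for all initial states of norm at most $\delta$.

Now let $\bY_0$ be arbitrary. As $B$ is stable, $P(|e^{Bn\tau}\bY_0|\leq\delta)>0$ for some $n$. This event, the absence of jumps in $(0,n\tau]$, and the translate of $A$ by $n\tau$ are independent and have positive probabilities. Together they imply $V_{n\tau+t}<0$. This proves the first assertion.

If the model is admissible and (\ref{stat}) holds, then the state started from zero stays in the closed set $\{\alpha_0+\ba'\mathbf{y}\geq0\}$. Its limit laws are concentrated on this set. By right-continuity of the state, the periodically stationary volatility is non-negative at all times. The converse follows from the first assertion.

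\vspace{3mm}\noindent
\textbf{P2: Proof of Lemma \ref{refl}}\\
Denote the right side of (\ref{L}) by $\Phi L(x)$. Then
\begin{align}\label{lip}
|\Phi L(x)-\Phi\tilde L(x)|\leq\|\dot h\|_\infty\int_0^x|L(r)-\tilde L(r)|\,dr,
\end{align}
so Picard iteration gives existence and uniqueness. The bracket in (\ref{L}) is continuous in $y$, and $E$ is closed. Hence $L$ is non-decreasing and right-continuous.

\vspace{3mm}\noindent
\textbf{P3: Proof of Theorem \ref{crit}}\\
A \emph{scenario} is a finite list of jump times $0<t_1\leq\cdots\leq t_n$ in $D$ with squared sizes $w_i>0$. Its volatility is
\begin{align*}
V_t=1+\sum_{t_i<t}k(t-t_i)u_i,\qquad u_i=w_i\Big(1+\sum_{l<i}k(t_i-t_l)u_l\Big).
\end{align*}
We call it \emph{realizable} if each of its times lies in the closure of an open season $j$ such that all jumps at that time have $w_i=z^2$ with $z\in\operatorname{supp}F_j$. For $t>t_n$, the value $V_t$ is continuous in $(t_i,w_i)_{i\leq n}$. Moreover, the jumps of $S$ in $(0,t]$ fall in any given neighbourhood of a realizable scenario with positive probability. Hence the model is not admissible if some realizable scenario produces a negative value.

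\vspace{2mm}
\textbf{Proof (a):} Sufficiency is clear from (\ref{intro}). Let $\alpha_q\geq0$ and $k(\delta)<0$. Place $n$ realizable jumps of the same squared size $w$ at one time $s$. Then $u_i=w(1+\alpha_qw)^{i-1}\geq w$, so $V_{s+\delta}\leq1+nwk(\delta)<0$ for large $n$. If $\alpha_q<0$ and $w^*=\infty$, then $k(0)<0$ and the model is not admissible by (b).

\vspace{2mm}
\textbf{Proof (b):} Replacing $(\ba,Z_n^2)$ by $(\ba/|\alpha_q|,|\alpha_q|Z_n^2)$ does not change $V$. So we assume $\alpha_q=-1$, and then
\begin{align}\label{V}
V_t=1-\sum_{t_i<t}h(t-t_i)u_i,\qquad h(0)=1.
\end{align}
A jump multiplies the volatility by $1-w$. Hence $w^*\leq1$ is necessary, and we assume it from now on.

Call a jump \emph{full} if $w=1$. A group of $n$ simultaneous jumps of squared size $w$ acts as a single jump of squared size $1-(1-w)^n$, which tends to $1$. Therefore the model is not admissible if some scenario of full jumps produces a negative value.

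\emph{A duality identity.} The following is a one-sided version of the triangular duality in \cite[Lemma 2.5]{a}. Let $0\leq y_1<\cdots<y_n<s$ with $s-y_i\in D$, let $f_1,\ldots,f_n$ be real, and define
\begin{align}\label{greedy}
x_i=\Big(f_i-\sum_{l<i}h(y_i-y_l)x_l\Big)^+,\qquad A=\{i:x_i>0\}.
\end{align}
Place a full jump at $s-y_i$ for each $i\in A$, and let $u_i$ be its weight in (\ref{V}). The volatility vanishes just after each of these jumps, so $\sum_{i\in A,\,i\geq l}h(y_i-y_l)u_i=1$ for $l\in A$. Also $f_i=\sum_{l\in A,\,l\leq i}h(y_i-y_l)x_l$ for $i\in A$. Exchanging the two sums gives
\begin{align}\label{dual}
\sum_{i\in A}f_iu_i=\sum_{l=1}^nx_l.
\end{align}

\emph{Necessity of (\ref{cond}).} Suppose that $L_{s,\delta}(x)>1$. Adding a multiple of $\tau$ to $s$, we may assume $s>x$. Let $E^j=\{y_1<\cdots<y_n\}$ consist of the minima of the non-empty sets $E_s\cap[0,x]\cap[i/j,(i+1)/j]$, $i\geq0$. Let $L^j$ solve (\ref{L}) with $E=E^j$. Substitution shows that $L^j(r)=\sum_{y_i\leq r}x_i$, where the $x_i$ are given by (\ref{greedy}) with $f_i=h(\delta+y_i)$.

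Every $y\in E_s\cap[0,x]$ has a point of $E^j$ in $[y-1/j,y]$. Uniform continuity of the bracket in (\ref{L}) for $L=L_{s,\delta}$, together with (\ref{lip}), gives
\begin{align*}
|L_{s,\delta}(r)-L^j(r)|\leq o(1)+\|\dot h\|_\infty\int_0^r|L_{s,\delta}-L^j|
\end{align*}
uniformly in $r\leq x$ as $j\to\infty$. By Gronwall's inequality, $L^j(x)>1$ for large $j$. For the scenario in (\ref{dual}) we then have $V_{s+\delta}=1-L^j(x)<0$.

\emph{Sufficiency of (\ref{cond}).} Consider a path for which $t^*=\inf\{t:V_t<0\}$ is finite. Since $V$ is left-continuous and all $w_i\leq1$,
\begin{align}\label{first}
V_t\geq0\ \text{and}\ V_{t+}\geq0\ \text{for }t\leq t^*,\qquad u_i\geq0\ \text{for }t_i\leq t^*,\qquad V_{t^*+}=0.
\end{align}
Let $s$ be the last jump time in $[0,t^*]$. Choose $\delta>0$ such that $V_{s+\delta}<0$ and there is no jump in $(s,s+\delta]$. Regard $L=L_{s,\delta}$ as a measure with mass $L(0)$ at $0$. Integration by parts and (\ref{L}) give
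\begin{align*}
\int_{[0,y]}h(y-r)\,dL(r)=L(y)+\int_0^y\dot h(y-r)L(r)\,dr\geq h(\delta+y),\qquad y\in E_s.
\end{align*}
We apply this with $y=s-t_i$, multiply by $u_i\geq0$ and sum over $t_i\leq s$. This yields
\begin{align*}
1-V_{s+\delta}\leq\int_{[0,s]}\big(1-V_{(s-r)+}\big)\,dL(r)\leq L(s)\leq1,
\end{align*}
which contradicts $V_{s+\delta}<0$.

\vspace{3mm}\noindent
\textbf{P4: Proof of Theorem \ref{hours}}\\
We normalize $\alpha_q=-1$ as in P3.

\vspace{2mm}
\textbf{Proof (a):} One full jump at $s$ gives $V_{s+t}=1-h(t)$. So admissibility forces $h\leq1$.

\vspace{2mm}
\textbf{Proof (b):} By Theorem \ref{crit}(b), we may assume that all jumps are full. Choose $\rho,\gamma\in(0,1)$ such that $\dot h\leq-\gamma$ on $[0,2\rho]$ and $h\leq1-\gamma$ on $[\rho,\infty)$. Below, $o(1)$ refers to $\eps\to0$ and $\tau\to\infty$, uniformly over paths. By stability,
\begin{align*}
\sum_{j\geq1}\ \sup_{t\geq j\tau-\eps}\big(|h(t)|+|\dot h(t)|\big)=o(1).
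\end{align*}
Suppose that $t^*<\infty$, so that (\ref{first}) holds. Call $[n\tau-\eps,n\tau]$ the $n$-th \emph{session}. Let $U_n$ be the sum of the $u_i$ over the jumps $t_i\leq t^*$ in this session, and let $U=\max_nU_n$. The volatility vanishes just after the last such jump of a session with $U_n=U$. Hence $1\geq(1-o(1))U-o(1)U$, that is, $U\leq1+o(1)$.

Let $n$ be the last session that starts no later than $t^*$. The earlier sessions contribute $o(1)$ to $V_{t^*+}$ and to $\dot V_{t^*+}$. If $t^*\geq n\tau+\rho$, then $V_{t^*+}\geq1-(1-\gamma)U-o(1)>0$. Otherwise, $V_{t^*+}=0$ and $h\leq1$ give $U_n\geq1-o(1)$, and then $\dot V_{t^*+}\geq\gamma U_n-o(1)>0$. Both conclusions contradict the definition of $t^*$.

\vspace{3mm}\noindent
\textbf{P5: Proof of Lemma \ref{mass}}\\
\emph{Step 1: a queue machine.} Consider machines with finitely many states and a non-empty queue of bits. In each step the first bit is removed. Depending on this bit and on the state, the machine appends a \emph{non-empty} word and enters a new state. The binary clockwise Turing machines of Neary and Woods \cite{nw} have this form, and they simulate all deterministic one-tape Turing machines. (The queue holds a coded configuration, which is rewritten into the next one during each pass.)

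Applying this to a universal Turing machine, we fix one queue machine with a marked state and the following property. From a Turing machine one can compute an initial state and queue, such that the marked state is visited if and only if the Turing machine halts. Undefined transitions are filled in arbitrarily, so that the queue machine runs forever.

\emph{Step 2: linear coordinates.} Let $b\geq9$ be a perfect square. The constants in $O(\cdot)$ below depend only on the queue machine. To a word $\epsilon_1\cdots\epsilon_\ell$ we attach its value $z=\sum_i\epsilon_ib^{1-i}$ and the number $y=b^{1-\ell}$. Let $z_t$ and $y_t$ belong to the queue at step $t$, and let $c_t$ be its first bit. Then $z_t\in[c_t,c_t+\frac14]$. If the appended word has value $\nu$ and length $l\geq1$, then
\begin{align}\label{zy}
z_{t+1}=b(z_t-c_t)+\nu y_t,\qquad y_{t+1}=b^{1-l}y_t.
\end{align}
Let $\xi_t$ be a vector with one block of five entries for each state. The block of the current state is $(1,z_t,y_t,z_ty_t,y_t^2)$, and the other blocks are zero. All entries lie in $[0,2]$. The number $1$, the number $z_t$, and the indicator $\chi'\xi_t$ of the marked state are fixed linear forms in $\xi_t$ with coefficients $0$ or $1$.

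By (\ref{zy}), there are rational matrices $A_0,A_1$ with entries $O(b)$ such that $\xi_{t+1}=A_{c_t}\xi_t$. Squaring the first equation in (\ref{zy}) gives
\begin{align}\nonumber
z_t^2-b^{-2}z_{t+1}^2&=c_t(2z_t-1)-2b^{-1}\nu(z_ty_t-c_ty_t)-b^{-2}\nu^2y_t^2\\ \label{sq}
&=c_t(2z_t-1)-\mathbf{r}_{c_t}'\xi_t,
\end{align}
where $\mathbf{r}_0,\mathbf{r}_1$ are fixed rational vectors with entries $O(1/b)$. With $\one$ the vector of ones, define
\begin{align}\label{g}
\mathbf{g}_c'=b^{-1/2}\one'-(1+b^{-1/2})b^{-2}\one'A_c-\mathbf{r}_c'+b^{-1}\chi',\qquad c=0,1.
\end{align}
Its entries are $b^{-1/2}+O(1/b)$, so they are positive for large $b$. Let $G_c=\operatorname{diag}(\mathbf{g}_c)$.

\emph{Step 3: the iteration.} Put $\phi_t=(z_t-\frac13)^+$ and $\psi_t=(z_t-\frac23)^+$. Then $c_t=3(\phi_t-\psi_t)$ and $\phi_t+\psi_t=c_t(2z_t-1)$. Define vectors with five blocks by
\begin{align*}
\bv_{2t}&=b^{-2t}\big(\xi_t,\ \phi_t,\ \psi_t,\ 0,\ 0\big),\\
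\bv_{2t+1}&=b^{-2t}\big(0,\ 0,\ 0,\ (1-c_t)G_0\xi_t,\ c_tG_1\xi_t\big).
\end{align*}
Their dimension $m$ does not depend on $b$. We have
\begin{align*}
(1-c_t)G_0\xi_t=\big(G_0(\xi_t-2c_t\one)\big)^+,\qquad c_tG_1\xi_t=\big(G_1(\xi_t-2(1-c_t)\one)\big)^+.
\end{align*}
So the last two blocks of $\bv_{2t+1}$ are positive parts of linear functions of the first three blocks of $\bv_{2t}$, with coefficients $O(b^{-1/2})$. Next,
\begin{align*}
\xi_{t+1}=A_0G_0^{-1}\big((1-c_t)G_0\xi_t\big)+A_1G_1^{-1}\big(c_tG_1\xi_t\big)\geq0,
\end{align*}
and $z_{t+1}-\frac13$ and $z_{t+1}-\frac23$ are linear in $\xi_{t+1}$. So the first three blocks of $\bv_{2t+2}$ are positive parts of linear functions of the last two blocks of $\bv_{2t+1}$, with coefficients $b^{-2}O(b)O(b^{1/2})=O(b^{-1/2})$. These two linear maps are the off-diagonal parts of a rational matrix $W$ with $\bv_{t+1}=(W\bv_t)^+$ for all $t$. For large $b$ we have $\|W\|_1\leq\delta$.

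\emph{Step 4: the total.} Let $\Psi_t=z_t^2+(1+b^{-1/2})|\xi_t|$, which is bounded in $t$. By (\ref{sq}) and (\ref{g}),
\begin{align*}
|\bv_{2t}|+|\bv_{2t+1}|&=b^{-2t}\big(|\xi_t|+c_t(2z_t-1)+\mathbf{g}_{c_t}'\xi_t\big)\\
&=b^{-2t}\Psi_t-b^{-2t-2}\Psi_{t+1}+b^{-2t-1}\chi'\xi_t.
\end{align*}
Hence $\sum_t|\bv_t|=\Psi_0+\sum_tb^{-2t-1}\chi'\xi_t$, and the last sum is positive exactly when the marked state is visited. Finally, $\Psi=\Psi_0\geq|\bv_0|$ because $z_0^2\geq c_0(2z_0-1)$.

\vspace{3mm}\noindent
\textbf{P6: Proof of Lemma \ref{scalar}}\\
Let $M=5m+1$. Choose $N>2\cdot3^M$ so large that $\kappa=\varrho^{N/4}$ satisfies $M^2\kappa\leq1/16$. Take $W$ from Lemma \ref{mass} with $\delta=\kappa^2/2$. Given a machine, multiply $\bv_0$ and $\Psi$ by a common positive element of $\mathbb{F}$ so that
\begin{align}\label{norm}
(1+\kappa^3)\Psi+\kappa^3|\bv_0|=\theta.
\end{align}
This is harmless, as the iteration is positively homogeneous. From $|\bv_0|\leq\Psi\leq2|\bv_0|$ we get $\theta/5\leq|\bv_0|\leq\theta$. Put $\tilde W=\kappa^{-2}W$, $\tilde\bv_t=\kappa^{-2t}\bv_t$ and $\tilde\bv_{-1}=0$. Then $\tilde\bv_{t+1}=(\tilde W\tilde\bv_t)^+$ for $t\geq0$, and $\sum_t|\tilde\bv_t|\leq2\theta$.

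\emph{Step 1: registers that only increase.} Let $R_1,\ldots,R_5\in\mathbb{R}^m$ and $R_6\in\mathbb{R}$ start at zero. In each round $r=0,1,\ldots$ we perform, in this order,
\begin{align*}
R_1&\leftarrow R_1\vee\big(\bv_0+R_4-R_5+\tilde W(R_3-R_2)\big),\\
R_2&\leftarrow R_2\vee R_3,\\
R_3&\leftarrow R_3\vee\big(R_2+\tilde W(R_1-R_4)\big),\\
R_4&\leftarrow R_4\vee R_1,\qquad R_5\leftarrow R_5\vee\bv_0,\qquad R_6\leftarrow R_6\vee(-\one'R_1).
\end{align*}
At the start of a round $r\geq1$ we have, by induction, $R_4=R_1$, $R_5=\bv_0$ and $R_3-R_2=\tilde\bv_{2r-1}$. The six increments in round $r\geq0$ are
\begin{align}\label{inc}
\tilde\bv_{2r},\qquad\tilde\bv_{2r-1},\qquad\tilde\bv_{2r+1},\qquad\tilde\bv_{2r},\qquad I_{\{r=0\}}\bv_0,\qquad0.
\end{align}
List the coordinates of the registers in order as $X_1,\ldots,X_M$, and let $\Delta_i(r)$ be the increment of $X_i$ in round $r$. No coordinate refers to another coordinate of its own register. So a round consists of the successive scalar updates
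\begin{align}\label{upd}
X_i\leftarrow X_i+\Big(\gamma_i-\sum_jH_{ij}X_j\Big)^+,\qquad i=1,\ldots,M.
\end{align}
Here $H_{ii}=1$, $|H_{ij}|\leq1$, $0\leq\gamma_i\leq\theta$ and $\gamma_M=0$, and only the $\gamma_i$ depend on the machine.

Give the coordinates of $R_1,\ldots,R_6$ the weights $\omega_i=1,\kappa,\kappa^2,\kappa^3,\kappa^3,\kappa^3$, respectively. By inspection, $\omega_i/\omega_j\leq\kappa$ whenever $j<i$ and $H_{ij}\neq0$. For all $i,j$ we have $\kappa^4\omega_i/\omega_j\leq\kappa$.

\emph{Step 2: one convolution.} Put $n_i=3^i$ for $i<M$ and $n_M=N$. The differences $n_i-n_j$, $i\neq j$, are non-zero and pairwise distinct modulo $N$, by uniqueness of balanced ternary expansions. So we may define, for $n\geq0$,
\begin{align*}
h_n=\kappa^{4r}H_{ij}\,\omega_i/\omega_j\qquad\text{if }n=n_i-n_j+rN,
\end{align*}
and $h_n=0$ if $n$ is not of this form. Then $h_0=1$ and $h_{n+N}=\varrho^Nh_n$. For $n\geq1$ we have $r\geq0$ if $j<i$, and $r\geq1$ otherwise. Hence $\sum_{n\geq1}|h_n|\leq M^2\kappa/(1-\kappa^4)\leq1/8$.

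For $n=n_i+rN$ with $r\geq0$, set $f_n=\kappa^{4r}\omega_i\gamma_i$ and $x_n=\kappa^{4r}\omega_i\Delta_i(r)$. For all other $n\geq1$, set $f_n=-C_0\varrho^n$ and $x_n=0$, where $C_0$ is chosen below. By (\ref{inc}), $\sum_n\varrho^{-n}x_n\leq5\theta\kappa^{-4}$, which is (i).

We check (\ref{x}). For $n=n_i+rN$,
\begin{align}\label{conv}
\sum_{l<n}h_{n-l}x_l=\kappa^{4r}\omega_i\sum_jH_{ij}X_j,
\end{align}
where the $X_j$ are taken just before the update of $X_i$ in round $r$. So (\ref{x}) is (\ref{upd}). For any other $n$, the left side of (\ref{conv}) is at most $5\theta\kappa^{-4}\varrho^n\max_l\varrho^{-l}|h_l|$ in absolute value. Hence (\ref{x}) holds there too, for a large integer $C_0$ that does not depend on the machine.

For $n=(r+1)N$ we have $x_n=0$, and (\ref{conv}) equals $\kappa^{4r+3}\one'R_1\geq\varrho^n\theta/5$. This is (ii). Finally, (\ref{inc}) gives
\begin{align*}
\sum_nx_n=(1+\kappa^3)\sum_t|\bv_t|+\kappa^3|\bv_0|,
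\end{align*}
and (iii) follows from (\ref{norm}) and Lemma \ref{mass}.

\vspace{3mm}\noindent
\textbf{P7: Proof of Theorem \ref{main}}\\
We use the notation of Lemma \ref{scalar} and put $\tau=2\pi$, so that $\varrho=e^{-\theta\tau}$. Let $q=2N+1$, and let $B$ be the companion matrix of the rational polynomial
\begin{align*}
(x+\theta)\prod_{j=1}^N\big((x+\theta)^2+j^2/N^2\big).
\end{align*}
The vectors $\be,B\be,\ldots,B^{q-1}\be$ are linearly independent. Hence the kernels $\ba'e^{Bt}\be$ are exactly the functions $-e^{-\theta t}Q(t)$, where $Q$ is a real trigonometric polynomial of degree at most $N$ in $t/N$. The vector $\ba$ and the coefficients of $Q$ are related by an invertible rational matrix.

\vspace{2mm}
\textbf{Proof (a):} \emph{Step 1: the kernel.} Let $\mathcal{T}$ be the space of these trigonometric polynomials without a $\cos t$ term. It has dimension $2N$. A trigonometric polynomial of degree at most $N$ in $t/N$ with double zeros at $0,\tau,\ldots,(N-1)\tau$ is a multiple of $1-\cos t$. So $T\mapsto(T(n\tau),\dot T(n\tau))_{0\leq n<N}$ is an isomorphism from $\mathcal{T}$ onto $\mathbb{R}^{2N}$.

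Take a large integer $K$, and then a small positive $\eps\in\pi\mathbb{Q}$ with $K\eps\leq1$ and $\eps\leq1/2$. For $T\in\mathcal{T}$ put
\begin{align*}
Q=T-K(1-\cos t),\qquad h=e^{-\theta t}Q,\qquad f=\dot h+\theta h=e^{-\theta t}\dot Q,\qquad k=-h.
\end{align*}
We determine $T$ by the conditions
\begin{align}\label{interp}
h(n\tau)=h_n\quad(0\leq n<N),\qquad f(0)=0,\qquad f(n\tau-\eps)=f_n\quad(1\leq n<N).
\end{align}
They read $T(n\tau)=\varrho^{-n}h_n$, $\dot T(0)=0$ and $\dot T(n\tau-\eps)=e^{-\theta\eps}\varrho^{-n}f_n-K\sin\eps$. The matrix of this system does not involve $K$ and is invertible at $\eps=0$. The right sides are bounded. So for small $\eps$ there is a unique solution, and
\begin{align*}
|T|,\ |\dot T|,\ |\ddot T|\leq C_1,
\end{align*}
where $C_1$ does not depend on $K$, on $\eps$ or on the machine. The system has coefficients in $\mathbb{F}$. Hence $\ba\in\mathbb{F}^q$ can be computed from the machine, and $\alpha_q=-h(0)=-1$. By periodicity of $Q$, we have $h(n\tau)=h_n$ for all $n\geq0$, and $f(n\tau-\eps)=f_n$ whenever $N\nmid n$.

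\emph{Step 2: estimates.} We fix $K$ and then $\eps$, independently of the machine, so that the estimates (\ref{e1})--(\ref{e5}) hold. Since $K\eps\leq1$, there is a constant $C_2$, independent of $K$, with
\begin{align}\label{e1}
|\dot h(n\tau+y)|\leq C_2\varrho^n,\qquad|y|\leq\eps,\ n\geq0.
\end{align}
Next, $\dot f=e^{-\theta t}\big(\ddot T-\theta\dot T-K(\cos t-\theta\sin t)\big)$, and $\cos y-\theta\sin y\geq1/4$ for $|y|\leq1$. So for large $K$,
\begin{align}\label{e2}
\dot f(n\tau+y)\leq-CC_2\varrho^n,\qquad|y|\leq1,\ n\geq0.
\end{align}
For $|y|\leq\pi$ we have $Q(n\tau+y)\leq C_1-K(1-\cos y)$. This is non-positive unless $|y|<\delta_K$, where $\delta_K\to0$ as $K\to\infty$. For $|y|<\delta_K$, the bound $Q\leq T$ gives $h(n\tau+y)\leq e^{\theta\delta_K}(|h_n|+C_1\delta_K\varrho^n)$. So for large $K$,
\begin{align}\label{e3}
h(t)\leq0\ \text{ if }\operatorname{dist}(t,\tau\mathbb{Z})\geq\tfrac14,\qquad\sum_{n\geq1}\ \sup_{|y|\leq1/4}h(n\tau+y)^+\leq\tfrac14.
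\end{align}
Now $K$ is fixed. For small $\eps$, (\ref{e1}) gives
\begin{align}\label{e4}
h\geq\tfrac34\ \text{ on }[0,\eps],\qquad\sum_{n\geq1}\ \sup_{|y|\leq\eps}|h(n\tau+y)|\leq\tfrac14.
\end{align}
Finally, for small $\eps$,
\begin{align}\label{e5}
f(n\tau-\eps)\leq\sum_{j=1}^nh_{n-j}x_j,\qquad n\geq1.
\end{align}
For $N\nmid n$ this follows from (\ref{x}). For $N\mid n$, the left side is at most $2(C_1+K)\eps\varrho^n$ because $\dot Q(0)=0$, and Lemma \ref{scalar}(ii) applies.

\emph{Step 3: the noise.} Let the jump rate be $0$ on $(0,\tau-\eps]$ and $\lambda>0$ on $(\tau-\eps,\tau]$, and let $F_1=F_2$ be uniform on $\{-1,1\}$. The vectors $\ba$ of Step 1 form a bounded set. So we can fix $\lambda$ so small that all of them satisfy (\ref{stat}). The sessions are $[n\tau-\eps,n\tau]$, $n\geq1$, and every jump is full. By (\ref{V}), between jumps
\begin{align}\label{ode}
\dot V_t+\theta V_t=\theta-\sum_{t_i<t}f(t-t_i)u_i.
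\end{align}

\emph{Step 4: the machine halts.} Choose $n_0$ with $\sum_{n\leq n_0}x_n>\theta$, and put $s=(n_0+1)\tau$ and $y_n=n\tau$. Then (\ref{greedy}) is (\ref{x}). Take the scenario in (\ref{dual}) and add a full jump at $t=s-\eps$. If $x_n>0$, then $\sum_{j\leq n}h_{n-j}x_j=f_n$. By (ii) and $f_N=0$ this forces $N\nmid n$, so that $f(n\tau-\eps)=f_n$. Since also $f(0)=0$, (\ref{ode}) and (\ref{dual}) give
\begin{align*}
V_{t+}=0,\qquad\dot V_{t+}=\theta-\sum_{n\leq n_0}x_n<0.
\end{align*}
Hence the model is not admissible.

\emph{Step 5: the machine does not halt.} Now $\sum_nx_n=\theta$. Suppose that some path has $t^*<\infty$, so that (\ref{first}) holds. Define $U$ as in P4. The volatility vanishes just after each jump, so (\ref{e4}) gives $1\geq\frac34U-\frac14U$. Thus $U\leq2$.

Assume first that $t^*\in[n\tau+\frac12,(n+1)\tau-\eps)$ for some $n$. Then $t^*-t_i\geq1/2$ for all jumps $t_i\leq t^*$. By (\ref{e3}), $h(t^*-t_i)>0$ is possible only if $t^*-t_i$ is within $1/4$ of $j\tau$ for some $j\geq1$. For each $j$, these jumps belong to a single session. Hence $V_{t^*+}\geq1-U/4>0$, contrary to (\ref{first}).

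Therefore $t^*\in[s-\eps,s+\frac12)$ for some $s\in\tau\mathbb{N}$. Let $t\in(t^*,s+\frac12)$ be such that there is no jump in $(t^*,t]$. Write a jump time $t_i\leq t^*$ as $t_i=s-n\tau-y$, with $n\geq0$ and $0\leq y\leq\eps$. If $n=0$, then $t-t_i\in[0,1]$, and $f(t-t_i)\leq f(0)=0$ by (\ref{e2}). If $n\geq1$, then $t-t_i\in[n\tau-\eps+y,n\tau+1]$. We use (\ref{e2}), then (\ref{e5}) with (i), and then (\ref{e1}), to get
\begin{align*}
f(t-t_i)&\leq f(n\tau-\eps)-CC_2\varrho^ny\\
&\leq\sum_{j=1}^nx_j\big(h_{n-j}-C_2\varrho^{n-j}y\big)\leq\sum_{j=1}^nx_j\,h(s-j\tau-t_i).
\end{align*}
Here $j\leq n$ is equivalent to $t_i\leq s-j\tau$. Multiplying by $u_i\geq0$, summing, and using (\ref{V}) and (\ref{first}), we obtain
\begin{align*}
\sum_{t_i<t}f(t-t_i)u_i\leq\sum_{1\leq j<s/\tau}x_j\big(1-V_{(s-j\tau)+}\big)\leq\sum_{j\geq1}x_j=\theta.
\end{align*}
By (\ref{ode}), $e^{\theta t}V_t$ is non-decreasing on an interval to the right of $t^*$. As $V_{t^*+}=0$, this contradicts the definition of $t^*$. So the model is admissible.

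We have shown that $(B,\ba,S)$ is admissible exactly when the machine does not halt. Part (a) follows from the undecidability of the halting problem.

\vspace{2mm}
\textbf{Proof (b):} The substitution $x=\tan(t/2N)$ turns $k\geq0$ into the non-negativity on $\mathbb{R}$ of a polynomial with coefficients in $\mathbb{F}$. Sturm's theorem decides this by arithmetic operations and sign tests in $\mathbb{F}$.

\vspace{3mm}\noindent
\textbf{P8: Proof of Example \ref{ex1}}\\
Normalize $\alpha_2=-1$, and put $\rho=\dot k(0)=\alpha_1+\beta_1$. The conditions $w^*\leq1$ and $\rho\geq0$ are necessary by Theorems \ref{crit} and \ref{hours}(a).

Assume that they hold and that $t^*<\infty$. The state is $(y_t,\dot y_t)'$, where $y_t=\sum_{t_i<t}g(t-t_i)u_i$ and $g$ solves $\ddot g+\beta_1\dot g+\beta_2g=0$ with $g(0)=0$, $\dot g(0)=1$. Since the eigenvalues are real, $g\geq0$. So by (\ref{first}), the continuous function $y$ is non-negative up to the first jump after $t^*$. Put $\zeta=1+\alpha_1y$. Between jumps,
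\begin{align*}
V=\zeta-\dot y,\qquad\dot\zeta=\alpha_1\zeta-\alpha_1V,\qquad\dot V+\rho V=\rho\zeta+\beta_2y.
\end{align*}
If $\alpha_1\geq0$, then $\zeta_{t^*}\geq1$. If $\alpha_1<0$, then $\dot\zeta\geq\alpha_1\zeta$ on $[0,t^*]$, so again $\zeta_{t^*}>0$. Since $\beta_2>0$, we get $\dot V+\rho V\geq0$ just after $t^*$. This contradicts the definition of $t^*$.

\vspace{3mm}\noindent
\textbf{P9: Proof of Example \ref{ex2}}\\
Here $\dot k(t)=2e^{-t}\cos t$. So $k$ increases strictly on $[0,\pi/2]$, with $\dot k(0)=2$, and afterwards $|k|\leq\sqrt2e^{-\pi/2}<1$. The second assertion follows from Theorem \ref{hours}(b).

Let $D=\mathbb{R}$. With the state written as $(y,\dot y)'$, we have $V=1-\dot y$, and a full jump resets $\dot y$ to $1$. Place full jumps at the times $iT/n$, $1\leq i\leq n$. Between two of them, $y$ increases by $T/n+O((1+|y|)/n^2)$. So the state at time $T$ tends to $(T,1)'$ as $n\to\infty$. From this state, without further jumps,
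\begin{align*}
V_{T+t}=1-e^{-t}\big(\cos t-(2T+1)\sin t\big).
\end{align*}
At $t=3\pi/2$ this equals $1-(2T+1)e^{-3\pi/2}$, which is negative for large $T$. By P3, the model is not admissible.

\end{document}
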